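\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ddt}{\tfrac{{\rm d}}{{\rm d}t}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\len}{len}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}

\title{On the overshoot of dissipative Hamiltonian systems\\ with convex Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gernandt and Haller showed that regular dissipative Hamiltonian differential-algebraic equations are stable if $\ker Q\subseteq\ker E$, that is, if the Hamiltonian has a unique minimizer. We determine how far this criterion can be improved for convex Hamiltonians and constant structure matrices $J$ and $R$. If $R$ is positive definite, then the existence of a minimizer suffices, and the overshoot is bounded independently of the Hamiltonian. For $R=I_n$ and $\|J\|\leq\tau$, with any fixed $\tau>0$, the optimal bound is $\exp(\exp(\Theta(n^2)))$ as $n\to\infty$. The lower bound holds for smooth, strongly convex Hamiltonians, whereas for quadratic ones the overshoot is bounded independently of $n$.
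\end{abstract}

\section{Introduction}

This note is concerned with dissipative Hamiltonian systems (dH systems) of the form
\begin{align}
\label{dH}
\dot z(t)=(J-R)e(t),\qquad e(t)\in\partial H(z(t)),
\end{align}
where $J=-J^T$ and $R=R^T\geq0$ are constant matrices in $\R^{n\times n}$ and the Hamiltonian $H:\R^n\to\R\cup\{\infty\}$ is proper, lower semicontinuous and convex. This is the geometric formulation of \cite{SM18} with the graph of $\partial H$ as Lagrange structure; see \cite{MS26} for nonlinear port-Hamiltonian descriptor systems in general.

The class \eqref{dH} contains the dH differential-algebraic equations (dH DAEs)
\begin{align}
\label{dae}
\ddt Ex(t)=(J-R)Qx(t),\qquad Q^TE=E^TQ\geq0,
\end{align}
for which $sE-Q$ is regular. Here $z=Ex$, $e=Qx$, $H(Ex)=\frac12x^TQ^TEx$, and $H=\infty$ outside of $\ran E$. Such equations can be unstable \cite{MMW18}. By \cite[Cor.~5.2]{GH21}, a regular dH DAE is stable if
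\begin{align}
\label{ker}
\ker Q\subseteq\ker E.
\end{align}
The set of minimizers of $H$ is $E\ker Q$, so \eqref{ker} says that the minimizer is unique. In this form the criterion carries over to \eqref{dH}, because $H$ decreases along solutions and then has bounded sublevel sets. The resulting bound on $z$ depends on the shape of these sets and blows up as $H$ approaches a Hamiltonian that violates \eqref{ker}.

We ask for the best bound that does not depend on $H$, and hence does not need \eqref{ker}. Unless $J-R=0$, such a bound requires $R>0$ (Remark~\ref{rem:R}), and a change of coordinates gives $R=I_n$. We define the \emph{worst-case overshoot}
\[
\Omega_n(\tau)\coloneqq\sup\frac{\|z(t)-z_*\|}{\|z(0)-z_*\|},
\]
where the supremum is taken over all systems \eqref{dH} with $R=I_n$ and $\|J\|\leq\tau$, all minimizers $z_*$ of $H$, all solutions with $z(0)\neq z_*$ and all $t\geq0$. It is classical that $\Omega_n(0)=1$, and for the linear equations \eqref{dae} the overshoot is bounded in terms of $\tau$ alone. Our main result is that for every $\tau>0$, however small, there are $c,C>0$ with
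\begin{align}
\label{main}
\exp\big(\exp(cn^2)\big)\leq\Omega_n(\tau)\leq\exp\big(\exp(Cn^2)\big)\qquad\text{for all sufficiently large }n.
\end{align}

Our first aim is the lower bound. We construct smooth, strongly convex Hamiltonians whose solutions spiral away from the minimizer along a cone over a torus. One block of $O(m)$ coordinates produces a periodic orbit that violates convexity by only $e^{-cm}$. After that, every four additional coordinates prolong the admissible part of the orbit by a factor $e^{cm}$. Taking $m$ proportional to $n$ gives the exponent $n^2$.

Our second aim is the upper bound, which shows that no construction can do better. It also shows that for $R>0$ the existence of a minimizer can replace \eqref{ker}.

The closest earlier work concerns the case $J=0$. There the solutions are self-contracted curves, whose length is at most $e^{O(n\log n)}$ times their diameter \cite{MP91}; see also \cite{DDDL15}. For $J\neq0$ the reversed solutions have the $\lambda$-cone property of \cite{DDD19} with $\lambda=\tau/\sqrt{1+\tau^2}$. That paper bounds the length of bounded curves under a stronger metric condition with $\lambda<1/n$, and shows that the cone property with $\lambda\geq1/\sqrt5$ permits infinite length. If $R=I_n$ and $\nu I_n\leq\nabla^2H\leq\ell I_n$ with $0<\nu<\ell$, then \eqref{dH} is contractive for $\|J\|<2\sqrt{\nu\ell}/(\ell-\nu)$, see \cite{AC26}. None of these results bounds $\Omega_n(\tau)$.

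The note is organized as follows. Section~\ref{sec:pre} fixes the notation and recalls the linear case. The lower bound in \eqref{main} is proved in Section~\ref{sec:low} and the upper bound in Section~\ref{sec:up}.

\section{Preliminaries}
\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm and $\B$ for its closed unit ball. Throughout, $\tau>0$ is fixed, $M\coloneqq\sqrt{1+\tau^2}$ and $\vartheta\coloneqq\arctan\tau$. The letters $c$ and $C$ denote positive constants that depend only on $\tau$ and may change from line to line.

A \emph{solution} of \eqref{dH} is a locally absolutely continuous $z$ that satisfies \eqref{dH} almost everywhere with some $e\in L^2_{\rm loc}$. By \cite[Lem.~3.3]{Br73}, $H\circ z$ is then locally absolutely continuous and
\begin{align}
\label{energy}
\ddt H(z(t))=\langle e(t),\dot z(t)\rangle=-\langle e(t),Re(t)\rangle\leq0.
\end{align}

\begin{rem}
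\label{rem:R}
If $R$ is singular and $J-R\neq0$, then some convex $H$ with minimizer $0$ has an unbounded solution. If $Jv\neq0$ for a unit vector $v\in\ker R$, take $H(z)=\frac12\langle v,z\rangle^2$ and $z(t)=v+tJv$. Otherwise $\ker R\subseteq\ker J$ and $R\neq0$. Choose unit vectors $v_1\in\ran R$ and $v_2\in\ker R$, write $z_i=\langle v_i,z\rangle$ and take $H(z)=(z_1^2+z_2^2)^{1/2}-z_1$. The solution starting at $v_2$ satisfies $z_2\equiv1$ and $\dot z_1=\langle v_1,Rv_1\rangle\big(1-z_1(z_1^2+1)^{-1/2}\big)$, so $z_1\to\infty$.
\end{rem}

If $R>0$, then $R^{-1/2}z$ solves a system \eqref{dH} with the matrices $R^{-1/2}JR^{-1/2}$ and $I_n$. Unless stated otherwise, we therefore assume $R=I_n$ and $\|J\|\leq\tau$.

For comparison we record the linear case. It rests on a known resolvent estimate for multiplicative perturbations of nonnegative operators, cf.\ \cite{AMN97}.

\begin{lem}
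\label{lem:lin}
If $sE-Q$ is regular, then the solutions of \eqref{dae} satisfy $\|Ex(t)\|\leq C\|Ex(0)\|$ for all $t\geq0$.
\end{lem}
\begin{proof}
On $U=\ran E$ write $H(z)=\frac12\langle z,Q_0z\rangle$ with $Q_0\geq0$, and let $F$ be the compression of $(I_n-J)^{-1}$ to $U$. Then $F\dot z=-Q_0z$ and $\|F\|\leq1$. For $u\neq0$ in the complexification of $U$ and $v=(I_n-J)^{-1}u$ we have $u^*Fu=\|v\|^2+v^*Jv$. Hence $|\arg u^*Fu|\leq\vartheta$ and $|u^*Fu|\geq\|u\|^2/M^2$.

Put $A=-F^{-1}Q_0$ and $\eta=\pi/4-\vartheta/2$. If $(\lambda-A)u=f$ and $|\arg\lambda|\leq\pi/2+\eta$, then
\[
\|u\|\|f\|\geq|\lambda u^*Fu+u^*Q_0u|\geq|\lambda|\|u\|^2M^{-2}\sin\eta.
\]
So $\|\lambda(\lambda-A)^{-1}\|\leq M^2/\sin\eta$ on this sector, and Cauchy's formula gives $\|e^{tA}\|\leq C$.
\end{proof}

For general $H$ we use the bilinear form
\[
b(u,v)\coloneqq\langle(I_n+J)u,v\rangle,\qquad b(u,u)=\|u\|^2,\qquad|b(u,v)|\leq M\|u\|\|v\|.
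\]
The matrix $S\coloneqq(I_n-J^2)^{-1/2}$ commutes with $J$ and satisfies $M^{-1}I_n\leq S\leq I_n$. Since $(I_n-J)^{-1}=(I_n+J)S^2$, the equation $\dot z=(J-I_n)e$ is equivalent to
\begin{align}
\label{eb}
\langle e,y\rangle=-b(S\dot z,Sy)\qquad\forall\,y\in\R^n.
\end{align}
We call an absolutely continuous $x:[0,T]\to\R^n$ a \emph{descent curve} if there are closed convex sets $K_t\ni x(t)$, decreasing in $t$, such that for almost all $t$
\begin{align}
\label{desc}
b(\dot x(t),y-x(t))\geq0\qquad\forall\,y\in K_t.
\end{align}
Let $z$ be a solution and $z_*$ a minimizer of $H$. By \eqref{energy} and \eqref{eb}, $x=S(z-z_*)$ is a descent curve with
\begin{align}
\label{Kt}
K_t=\{S(y-z_*)~|~H(y)\leq H(z(t))\}\ni0.
\end{align}

\section{DH systems with large overshoot}
\label{sec:low}

We begin with a converse of the last observation: curves that satisfy \eqref{desc} strictly come from Hamiltonians. For $J=0$, a result of this kind was obtained in \cite{DL19}, and we follow the same approach of reparametrization and convex extension.

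We use the following theorem from \cite{ALM18}. Let $A\subseteq\R^n$, $h:A\to\R$ and $g:A\to\R^n$, and suppose that for some $\Lambda>0$
\begin{align}
\label{jet}
h(y)-h(z)-\langle g(z),y-z\rangle\geq\tfrac1{2\Lambda}\|g(y)-g(z)\|^2\qquad\forall\,y,z\in A.
\end{align}
Then there is a convex $H:\R^n\to\R$ with Lipschitz gradient such that $H=h$ and $\nabla H=g$ on $A$.

\begin{lem}
\label{lem:real}
Let $x:[0,T]\to\R^n$ be smooth and assume that
\begin{align}
\label{strict}
b(\dot x(t),-x(t))>0\quad(0\leq t\leq T),\qquad b(\dot x(t),x(s)-x(t))>0\quad(0\leq t<s\leq T).
\end{align}
Then for every $\varepsilon>0$ there is a strongly convex $H\in C^\infty(\R^n)$ with Lipschitz gradient and minimizer $0$ such that, after a change of time, the solution of \eqref{dH} starting at $S^{-1}x(0)$ stays within $\varepsilon$ of $S^{-1}x$ on $[0,T]$.
\end{lem}
\begin{proof}
Put $z=S^{-1}x$ and $g=(J-I_n)^{-1}\dot z$. By \eqref{eb} and \eqref{strict}, we have $\langle g(t),z(t)\rangle>0$, and $\langle g(t),z(s)-z(t)\rangle<0$ for $s>t$. In particular, $z$ is injective and avoids $0$. The function $v\coloneqq-\langle g,\dot z\rangle=\|\dot x\|^2$ takes values in an interval $[v_0,v_1]\subset(0,\infty)$.

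For $\beta>0$, prescribe at $z(t)$ the gradient $e^{-\beta t}g(t)$ and the value
\[
h(t)\coloneqq\int_t^Te^{-\beta r}v(r)\,{\rm d}r+\frac{v_1}{\beta}e^{-\beta T}.
\]
At the origin prescribe the value $0$ and the gradient $0$. The left-hand side $D(s,t)$ of \eqref{jet} for the pair $(z(s),z(t))$ satisfies
\begin{align*}
e^{\beta t}D(s,t)&=-\int_t^se^{-\beta(r-t)}v(r)\,{\rm d}r-\langle g(t),z(s)-z(t)\rangle\\
&=\int_t^s\big(1-e^{-\beta(r-t)}\big)v(r)\,{\rm d}r+\int_t^s\langle g(r)-g(t),\dot z(r)\rangle\,{\rm d}r.
\end{align*}
The last integral is at least $-L(s-t)^2$, with $L>0$ independent of $\beta$. Let $\ell=v_0/(8L)$ and $\beta\geq1/\ell$. We have $1-e^{-\beta r}\geq r/(2\ell)$ on $[0,\ell]$ and $e^{\beta r}-1\geq r/\ell$ for $r\geq0$. Hence the second line is at least $L(s-t)^2$ whenever $s\leq t+\ell$. On the compact set where $s\geq t+\ell$, the first line is positive for large $\beta$, because its integral is at most $v_1/\beta$. Moreover, for large $\beta$,
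\[
0<h(t)\leq e^{-\beta t}v_1/\beta<e^{-\beta t}\langle g(t),z(t)\rangle,
\]
so the left-hand side of \eqref{jet} is also positive for the pairs $(z(t),0)$ and $(0,z(t))$. Fix such a $\beta$. By compactness and the Lipschitz continuity of $t\mapsto e^{-\beta t}g(t)$, condition \eqref{jet} holds for some $\Lambda$.

The extension $H_0$ satisfies $\nabla H_0(0)=0$ and $\dot z=e^{\beta t}(J-I_n)\nabla H_0(z)$. Thus $z$ is a reparametrized solution. Let $H_\sigma$ be a mollification of $H_0$ at scale $\sigma$ and put $H(y)=H_\sigma(y)-\langle\nabla H_\sigma(0),y\rangle+\sigma\|y\|^2$. As $\sigma\to0$ we have $\nabla H\to\nabla H_0$ locally uniformly. The claim follows from continuous dependence of the solution on the vector field.
\end{proof}

Identify $\R^2$ with $\C$ and let $J$ be multiplication by $i\tau$. For $w,\omega>0$, the circle $f(t)=\sqrt{w/\omega}\,e^{i\omega t}$ satisfies
\begin{align}
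\label{circle}
b(\dot f(t),-f(t))=\tau w,\qquad b(\dot f(t),f(t+s)-f(t))=w\varphi(\omega s),
\end{align}
where
\[
\varphi(y)\coloneqq\sin y+\tau(1-\cos y)=\re\big[(\tau+i)(1-e^{iy})\big].
\]
A single circle violates \eqref{strict} shortly before it closes. The next lemma shows that a product of $O(m)$ circles can postpone the violation until time $e^{cm^2}$.

\begin{lem}
\label{lem:trig}
Let $\gamma\coloneqq\vartheta/\pi$. For every sufficiently large integer $m$ there are $N\leq Cm$, frequencies $\omega_1,\ldots,\omega_N\in[\frac12,4^m]$ and weights $w_k>0$ with $\gamma/2\leq\sum_kw_k\leq1$ such that
\[
\Phi(s)\coloneqq\sum_{k=1}^Nw_k\varphi(\omega_ks)\geq2^{-m}\min\{s,1\}\qquad\text{for }0\leq s\leq T\coloneqq2^{\gamma m^2/4}.
\]
\end{lem}
\begin{proof}
Put $\delta=2^{-m}$, $r=1-\delta$ and $\sigma(s)=|s|(\delta+|s|)^{\gamma-1}$. For $|s|\leq\pi$ we have
\[
\tfrac12\min\{|s|^\gamma,|s|\delta^{\gamma-1}\}\leq\sigma(s)\leq|s|^\gamma,\qquad\sigma(s)\geq|s|/4.
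\]

\emph{Step 1: a periodic function that is almost nonnegative.} Expand $1-(1-y)^\gamma=\sum_{j\geq1}d_jy^j$. The coefficients form the Sibuya distribution: they are positive, sum to one, and $d_1=\gamma$. With $\zeta=1-re^{is}$ we obtain
\[
\Phi_1(s)\coloneqq\sum_{j\geq1}d_jr^j\varphi(js)=\re\big[(\tau+i)\zeta^\gamma\big]-\tau\delta^\gamma.
\]
Since $\re\zeta>0$ and $\arg(\tau+i)=\pi/2-\vartheta$, the argument of $(\tau+i)\zeta^\gamma$ has modulus at most $\pi/2-\vartheta/2$. Moreover, $|s|/\pi\leq|\zeta|\leq\delta+|s|$ for $|s|\leq\pi$. For $0\leq s\leq1$, the inequality $\varphi\geq\sin$ and the concavity of the sine give
\[
\Phi_1(s)\geq-\im\zeta^\gamma=|\zeta|^\gamma\sin(\gamma|\arg\zeta|)\geq\gamma|\zeta|^{\gamma-1}r\sin s.
\]
Hence there is $c_0>0$, depending only on $\tau$, with
\[
\Phi_1(s)\geq2c_0\sigma(s)\quad(0\leq s\leq1),\qquad\Phi_1(s)\geq2c_0|s|^\gamma-\tau\delta^\gamma\quad(|s|\leq\pi).
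\]

\emph{Step 2: reduction to $O(m)$ frequencies.} Fix an integer $p\geq1$ such that $\eta=2^{-p}$ satisfies $9M\eta^\gamma\leq c_0$. Let $j'$ arise from $j$ by keeping its leading $p+1$ binary digits and setting the others to zero. Then $|j-j'|\leq\eta j$, and
\[
\Phi_2(s)\coloneqq\sum_{j\leq4^m}d_jr^j\varphi(j's)
\]
contains at most $2^p(2m+1)$ distinct frequencies. Since $|\varphi(y)-\varphi(y')|\leq M\min\{2,|y-y'|\}$,
\[
|\Phi_1(s)-\Phi_2(s)|\leq2M\sum_{j\geq1}d_jr^j\min\{1,\eta j|s|\}+M|s|\sum_{j>4^m}jr^j.
\]
By $\min\{1,y\}\leq2(1-e^{-y})$, the first sum is at most $2(1-e^{-\eta|s|})^\gamma\leq2(\eta|s|)^\gamma$. It is also at most $\eta|s|\sum_jjd_jr^j\leq\eta|s|\delta^{\gamma-1}$. So it is at most $4\eta^\gamma\sigma(s)$. The second sum tends to zero as $m\to\infty$. For large $m$ we thus have $|\Phi_1-\Phi_2|\leq c_0\sigma$ on $[-\pi,\pi]$. Writing $[s]$ for the distance from $s$ to $2\pi\mathbb Z$, we conclude
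\begin{align}
\label{Phi2}
\Phi_2(s)\geq c_0s/4\quad(0\leq s\leq1),\qquad\Phi_2(s)\geq c_0[s]^\gamma-\tau\delta^\gamma\quad(s\in\R).
\end{align}

\emph{Step 3: splitting the lowest frequency.} Choose $s_0\in(0,1)$ with $\tau\cos s-\sin s\geq\tau/2$ for $|s|\leq s_0$, and $\chi\in(0,\gamma/2)$ with $4M\chi\leq c_0s_0^\gamma$. The frequency $1$ has weight $\gamma r>\chi$ in $\Phi_2$. Let $P=\delta^{-\gamma/4}$, so that $T=P^m$ and, for large $m$, $P\geq2$. We take the weight $\chi$ away from the frequency $1$ and distribute it evenly over the $2m$ frequencies $1\pm P^{-l}$, $l=1,\ldots,m$. By the addition theorems, the result is
\[
\Phi(s)=\Phi_2(s)+\chi q(s)(\tau\cos s-\sin s),\qquad q(s)\coloneqq\frac1m\sum_{l=1}^m\big(1-\cos(P^{-l}s)\big)\in[0,2].
\]
Its weights and frequencies are as required.

We check the inequality for large $m$ by means of \eqref{Phi2}. If $0\leq s\leq s_0$, then $\Phi(s)\geq c_0s/4\geq\delta s$. If $[s]\geq s_0$, then
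\[
\Phi(s)\geq c_0s_0^\gamma-\tau\delta^\gamma-2M\chi\geq\delta.
\]
In the remaining case, $[s]<s_0$ and $1\leq s\leq P^m$. Then $P^{-l}s\in[1/P,1]$ for some $l\in\{1,\ldots,m\}$, so $q(s)\geq1/(3mP^2)$ and
\[
\Phi(s)\geq\frac{\chi\tau}{6m}\delta^{\gamma/2}-\tau\delta^\gamma\geq\delta.\qedhere
\]
\end{proof}

Below, the positive margin in the first identity of \eqref{circle} is converted into radial growth.

\begin{prop}
\label{prop:low}
For every $\tau>0$ there are $c>0$ and $n_0$ with the following property. For each $n\geq n_0$ there exist a skew-symmetric $J\in\R^{n\times n}$ with $\|J\|=\tau$, a strongly convex $H\in C^\infty(\R^n)$ with Lipschitz gradient and minimizer $0$, and a nonzero solution of $\dot z=(J-I_n)\nabla H(z)$ such that
\[
\sup_{t\geq0}\|z(t)\|\geq\exp\big(\exp(cn^2)\big)\|z(0)\|.
\]
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:trig} with an integer $m\geq cn$ for which $2N+1\leq n$, and put $\delta=2^{-m}$. Write $\R^n=\C^N\times\R^{n-2N}$. Let $J$ act as $i\tau$ on the first factor and as zero on the second. Define
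\[
f(t)=\big(\sqrt{w_k/\omega_k}\,e^{i\omega_kt}\big)_{k=1}^N,\qquad x(t)=e^{\alpha t}(f(t),\xi),\qquad\alpha=\frac{\delta^2}{8M},
\]
with $\xi\in\R^{n-2N}$ to be chosen. We have $\|f\|^2\leq2$ and $\|\dot f\|\leq1/\delta$. By \eqref{circle}, $b(\dot x(t),x(t+s))=e^{2\alpha t+\alpha s}F(s)$, where
\[
F(s)=\alpha\|\xi\|^2+\alpha b(f(0),f(s))+\Phi(s)-\tau\sum_kw_k.
\]
For large $m$ we have $2\alpha+\delta/4<\tau\gamma/2$, so $\xi$ can be chosen with $F(0)=-\delta/4$. This gives the first inequality in \eqref{strict}.

Next, $|b(f(0),f(s)-f(0))|\leq4M\delta^{-1}\min\{s,1\}$. Hence $F(s)-F(0)\geq\frac\delta2\min\{s,1\}$ on $[0,T]$. Since $1-e^{-\alpha s}\leq\min\{s,1\}$, we obtain for $0<s\leq T$
\[
b(\dot x(t),x(t+s)-x(t))=e^{2\alpha t+\alpha s}\Big(F(s)-F(0)-\frac\delta4(1-e^{-\alpha s})\Big)>0.
\]
So Lemma~\ref{lem:real} applies. As $S$ is scalar on each of the two factors, $\|S^{-1}x(T)\|=e^{\alpha T}\|S^{-1}x(0)\|$. Finally, $\alpha T=2^{\gamma m^2/4-2m}/(8M)>\exp(cn^2)$ for large $n$, and we take $\varepsilon$ small enough.
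\end{proof}

\begin{rem}
Lemma~\ref{lem:real} also applies to $f$ itself, whose speed is at least $\sqrt\gamma/2$. This yields solution arcs whose length exceeds their diameter by a factor $e^{cn^2}$. Thus the bound $e^{O(n\log n)}$ of \cite{MP91} fails for every fixed $\tau>0$.
\end{rem}

\begin{rem}
In Hilbert spaces, a unique minimizer does not imply stability, even if $R=I$ and $\|J\|$ is arbitrarily small. Take examples $(J_k,H_k,z_k)$ from Proposition~\ref{prop:low} with overshoot at least $4^k$. Normalize them so that $H_k(0)=0$, $\nabla H_k$ is $1$-Lipschitz and $\|z_k(0)\|=2^{-k}$. Their direct sum is a dH system on $\ell^2$ whose convex Hamiltonian has a Lipschitz gradient and the unique minimizer $0$, and the solution $(z_k)_k$ is unbounded.
\end{rem}

\section{Stability without the kernel condition}
\label{sec:up}

In this section $x:[0,T]\to\R^n$ is a descent curve. For $I=[s,t]\subseteq[0,T]$ put
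\begin{gather*}
\Delta(I)\coloneqq x(t)-x(s),\qquad a(I)\coloneqq\int_s^tb(\dot x(r),x(t)-x(r))\,{\rm d}r\geq0,\\
G(I)\coloneqq\|\Delta(I)\|^2+\kappa a(I),\qquad\kappa\coloneqq M^{-2}.
\end{gather*}
On a line segment, $a(I)=\frac12\|\Delta(I)\|^2$. In general, the two sides differ by the area, measured with $J$, between the arc and its chord. We call $I$ \emph{straight} if $\Delta(I)\neq0$ and $a(I)\leq\frac23\|\Delta(I)\|^2$.

We first show that straight intervals account for a fraction $e^{-Cn}$ of $G([0,T])$. Then we show that they cut caps of comparable relative height off the sets $K_t$. Passing from heights to volumes raises this fraction to the $n$th power.

If $I$ is split into a left part $I^-$ and a right part $I^+$, with increments $\Delta^-$ and $\Delta^+$, then $a(I)=a(I^-)+a(I^+)+b(\Delta^-,\Delta^+)$. This is Chen's relation, and $\sqrt G$ is modelled on the homogeneous norms of rough path theory \cite{FV10}. Since $\|(2+\kappa)I_n+\kappa J\|^2\leq(2+\kappa)^2+\kappa^2\tau^2=4+5\kappa$, it follows that
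\begin{align}
\label{chen}
G(I)\leq G(I^-)+G(I^+)+\sqrt{4+5\kappa}\,\|\Delta^-\|\|\Delta^+\|.
\end{align}

The dimension enters through the next lemma. Its proof is the determinant argument used to bound the eluder dimension of linear functions in \cite{RV13}.

\begin{lem}
\label{lem:gram}
For unit vectors $v_1,\ldots,v_N\in\R^n$ and $Z\coloneqq\sum_{j<k}b(v_k,v_j)^2$ we have $N^2\leq144M^4n(N+Z)$.
\end{lem}
\begin{proof}
Let $N\geq1$, $\lambda=1+Z/N$ and $V_k=\lambda I_n+\sum_{j<k}v_jv_j^T$. At least $N/2$ indices $k$ satisfy $\sum_{j<k}b(v_k,v_j)^2\leq2\lambda$. For such $k$ and $y=(I_n+J)v_k$,
\[
1=\langle y,v_k\rangle^2\leq(y^TV_ky)(v_k^TV_k^{-1}v_k)\leq3M^2\lambda\,v_k^TV_k^{-1}v_k.
\]
Now use $\det V_{k+1}=(1+v_k^TV_k^{-1}v_k)\det V_k$ and bound $\det V_{N+1}$ by its trace:
\[
\frac{N}{12M^2\lambda}\leq\log\frac{\det V_{N+1}}{\lambda^n}\leq n\log\Big(1+\frac N{n\lambda}\Big)\leq\sqrt{\frac{nN}\lambda}.
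\]
Hence $N\leq144M^4n\lambda$.
\end{proof}

\begin{lem}
\label{lem:straight}
If $G([0,T])>0$, then there is an at most countable family $\mathcal I$ of straight intervals with disjoint interiors such that
\[
\sum_{I\in\mathcal I}\|\Delta(I)\|^2\geq e^{-Cn}G([0,T]).
\]
\end{lem}
\begin{proof}
\emph{Step 1: random bisection.} By continuity, every $I$ with $G(I)>0$ can be split so that $G(I^-)=G(I^+)$, and this value is positive by \eqref{chen}. Fix one such splitting for each $I$. Let $I_0=[0,T]$, and let $I_{k+1}$ be $I_k^-$ or $I_k^+$ according to independent fair coins. Denote by $\mathcal F_k$ the $\sigma$-algebra of the first $k$ coins. Put
\[
G_k=G(I_k),\qquad u_k=\Delta(I_k^+)/\sqrt{G_{k+1}},
\]
so that $\|u_k\|\leq1$. Let $k_*\leq\infty$ be the first $k$ for which $I_k^-$ or $I_k^+$ is straight. Then $G_{k+1}$, $u_k$ and the event $\{k<k_*\}$ are $\mathcal F_k$-measurable. From \eqref{chen} and $\kappa\leq1$ we get
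\begin{align}
\label{loss}
G_k\leq2G_{k+1}\big(1+\tfrac32\|u_k\|\big)\leq5G_{k+1}.
\end{align}
For $k<k_*$ we have $\|\Delta(I_k^\pm)\|^2\leq G_{k+1}/(1+2\kappa/3)$. Since $\sqrt{4+5\kappa}<2(1+2\kappa/3)$, inequality \eqref{chen} provides $\rho\in(0,1)$, depending only on $\tau$, with
\begin{align}
\label{rho}
G_k\leq(2\rho)^2G_{k+1}\qquad(k<k_*).
\end{align}

\emph{Step 2: increments at distant levels are almost orthogonal.} Define the measure $\nu_j(I)=\int_I|b(\dot x(r),\Delta(I_j^+))|\,{\rm d}r$, and write $I_j^+=[s,t]$. For almost all $r\in I_j^-$,
\[
b(\dot x(r),\Delta(I_j^+))=b(\dot x(r),x(t)-x(r))-b(\dot x(r),x(s)-x(r))
\]
is a difference of two terms that are nonnegative by \eqref{desc}. Integrating their sum yields
\[
\nu_j(I_j^-)\leq2a(I_j^-)+b(\Delta(I_j^-),\Delta(I_j^+))\leq3M^2G_{j+1}.
\]
For $j<k<k_*$, inequality \eqref{rho} gives
\[
|b(u_k,u_j)|\leq\frac{\nu_j(I_k)}{\sqrt{G_{k+1}G_{j+1}}}\leq(2\rho)^{k-j}\frac{\nu_j(I_k)}{G_{j+1}}.
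\]
Moreover, $\Ex[\nu_j(I_k)\,|\,\mathcal F_{j+1}]=2^{-(k-j-1)}\nu_j(I_{j+1})$. Therefore, for $k>j$,
\begin{align}
\label{orth}
\Ex\big[\mathbf 1_{\{k<k_*\}}|b(u_k,u_j)|\,\big|\,\mathcal F_{j+1}\big]\leq6M^2\rho^{k-j}\qquad\text{on }\{I_{j+1}=I_j^-\}.
\end{align}

\emph{Step 3: the sum $U\coloneqq\sum_{k<k_*}\|u_k\|$ satisfies $\Ex U\leq Cn$.} Fix integers $l,k_0\geq0$ and let $\mathcal K$ be the set of all $k<\min\{k_*,k_0\}$ with
\[
I_{k+1}=I_k^-,\qquad2^{-l-1}<\|u_k\|\leq2^{-l}.
\]
Let $N$ and $Z$ be as in Lemma~\ref{lem:gram} for the vectors $v_k=u_k/\|u_k\|$, $k\in\mathcal K$. For $j,k\in\mathcal K$ we have $b(v_k,v_j)^2\leq\min\{M^2,4^{l+1}M|b(u_k,u_j)|\}$. The event $\{j\in\mathcal K\}$ lies in $\mathcal F_{j+1}$, so \eqref{orth} implies
\[
\Ex Z\leq\Ex N\cdot\sum_{d\geq1}\min\{M^2,6M^34^{l+1}\rho^d\}\leq C(l+1)\,\Ex N.
\]
Lemma~\ref{lem:gram} gives $(\Ex N)^2\leq\Ex N^2\leq Cn(l+1)\Ex N$. As $N\leq k_0$, this means $\Ex N\leq Cn(l+1)$. Given $\mathcal F_k$, the event $\{I_{k+1}=I_k^-\}$ has probability $\frac12$. Letting $k_0\to\infty$ and summing over $l$, we obtain
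\[
\Ex U\leq2\sum_{l\geq0}2^{-l}Cn(l+1)\leq Cn.
\]

\emph{Step 4: conclusion.} By \eqref{loss}, $Y_k\coloneqq2^kG_k$ satisfies $Y_k\geq G_0e^{-2U}$ for all finite $k\leq k_*$. Let $\len(I)$ be the length of $x|_I$. Then $G(I)\leq2\len(I)^2$ and $\Ex\len(I_k)=2^{-k}\len(I_0)$. Hence $\Ex\sum_k\sqrt{Y_k}<\infty$, and $Y_k\to0$ almost surely. Since $U$ is almost surely finite, so is $k_*$.

The possible values of $I_{k_*}$ have disjoint interiors, and one at depth $k$ occurs with probability $2^{-k}$. By Jensen's inequality, the sum of $G$ over these intervals is
\[
\Ex Y_{k_*}\geq G_0e^{-2\Ex U}\geq G_0e^{-Cn}.
\]
Each of these intervals $I$ has a straight half $I'$, and $\|\Delta(I')\|^2\geq\frac35G(I')\geq\frac3{25}G(I)$ by \eqref{loss}. These halves form $\mathcal I$.
\end{proof}

For nonempty compact convex $K\subseteq\B$ we introduce the potential
\[
\Psi(K)\coloneqq\sum_{k\geq0}2^{-k}\log\frac{\vol(K+2^{-k}\B)}{\vol(2^{-k}\B)}.
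\]
It is monotone under inclusion. The $k$th quotient lies in $[1,2^{n(k+1)}]$, so $0\leq\Psi\leq4n$.

\begin{lem}
\label{lem:vol}
If $K_0\subseteq\B$ and $\|x(T)-x(0)\|\geq\frac12$, then $\Psi(K_0)-\Psi(K_T)\geq e^{-Cn^2}$.
\end{lem}
\begin{proof}
Put $G=G([0,T])\geq\frac14$. Sort the intervals from Lemma~\ref{lem:straight} into the classes $2^{-k}<\|\Delta(I)\|\leq2^{1-k}$, $k\geq0$. Each class is finite because $x$ has finite length. Since $\sum_k(k+1)^{-2}<2$, there is a $k$ whose class has $N$ members, where
\begin{align}
\label{class}
Nr^2\geq e^{-Cn}(k+1)^{-2}G,\qquad r\coloneqq2^{-k}.
\end{align}
Denote them by $I_i=[s_i,t_i]$, $i=1,\ldots,N$, and put $P_t=K_t+r\B$.

\emph{Step 1: each $I_i$ removes a cap.} The affine function
\[
\psi_i(y)\coloneqq\int_{I_i}b(\dot x,y-x)\,{\rm d}t=a(I_i)+b(\Delta(I_i),y-x(t_i))
\]
is nonnegative on $K_{t_i}$, and $0<\|\nabla\psi_i\|\leq2Mr$. As $I_i$ is straight,
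\[
\psi_i(x(s_i))=a(I_i)-\|\Delta(I_i)\|^2\leq-r^2/3.
\]
Hence $f_i\coloneqq\psi_i+r\|\nabla\psi_i\|$ is nonnegative on $P_{t_i}$, while $f_i(p_i)\leq-r^2/3$ at some point $p_i\in P_{s_i}$. Let
\[
w_i=\max_{P_{t_i}}f_i,\qquad\lambda_i=\frac{r^2}{r^2+3w_i}.
\]
The set $(1-\lambda_i)p_i+\lambda_iP_{t_i}$ lies in $P_{s_i}\cap\{f_i\leq0\}$. So $\vol P_{s_i}\geq(1+\lambda_i^n)\vol P_{t_i}$, and consequently
\begin{align}
\label{caps}
\Psi(K_0)-\Psi(K_T)\geq2^{-k}\log\frac{\vol P_0}{\vol P_T}\geq2^{-k-1}\sum_{i=1}^N\lambda_i^n.
\end{align}

\emph{Step 2: a bound on $\sum_iw_i$.} Group the indices according to the integer part of $\log_2(\vol P_{t_i}/\vol(r\B))$. There are at most $2n(k+1)$ groups. Fix one of them and let $t'$ be its largest $t_i$. Let $\bar y$ be the centroid of $P_{t'}$, and choose $y\in K_{t'}$ with $\|y-\bar y\|\leq r$.

Let $i$ belong to the group. The set $P_{t_i}\cap\{f_i\geq w_i/(4n)\}$ contains the image of $P_{t_i}$ under the homothety of ratio $1-1/(4n)$ centered at a maximizer of $f_i$. Its complement in $P_{t_i}$ therefore has volume at most $\frac14\vol P_{t_i}\leq\frac12\vol P_{t'}$. Averaging $f_i$ over $P_{t'}\subseteq P_{t_i}$ gives
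\[
\frac{w_i}{8n}\leq f_i(\bar y)\leq\psi_i(y)+4Mr^2.
\]
By \eqref{desc}, the sum of $\psi_i(y)$ over the group is at most
\begin{align*}
\int_0^{t'}b(\dot x,y-x)\,{\rm d}t&=\int_0^{t'}b(\dot x,x(T)-x)\,{\rm d}t+b(x(t')-x(0),y-x(T))\\
&\leq a([0,T])+4M\leq CG.
\end{align*}
Summing over all groups yields $\sum_iw_i\leq Cn^2(k+1)G+CnNr^2$.

\emph{Step 3: conclusion.} Together with \eqref{class}, Step~2 shows that
\[
\frac1N\sum_{i=1}^N\frac1{\lambda_i}=1+\frac3{Nr^2}\sum_{i=1}^Nw_i\leq e^{Cn}(k+1)^3.
\]
By the convexity of $y\mapsto y^{-n}$ we get $\sum_i\lambda_i^n\geq Ne^{-Cn^2}(k+1)^{-3n}$. Also $N\geq4^ke^{-Cn}(k+1)^{-2}$ by \eqref{class}. So \eqref{caps} gives
\[
\Psi(K_0)-\Psi(K_T)\geq e^{-Cn^2}\,2^k(k+1)^{-3n-2}.
\]
The claim follows because $\min_{k\geq0}2^k(k+1)^{-3n-2}\geq e^{-Cn\log(n+1)}$.
\end{proof}

We can now prove the upper bound in \eqref{main}, which we state for general $R>0$.

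\begin{prop}
\label{prop:up}
For every $\tau>0$ there is $C>0$ with the following property. Let $n\geq1$, $R>0$ and $\|R^{-1/2}JR^{-1/2}\|\leq\tau$, and let $H$ be proper, lower semicontinuous and convex with a minimizer $z_*$. Then every solution of \eqref{dH} satisfies
\[
\|R^{-1/2}(z(t)-z_*)\|\leq\exp\big(\exp(Cn^2)\big)\,\|R^{-1/2}(z(0)-z_*)\|
\]
for all $t\geq0$ in its interval of existence.
\end{prop}
\begin{proof}
We may assume $R=I_n$. If $z(0)=z_*$, then $z$ is constant by \eqref{energy}. Otherwise, let $x=S(z-z_*)$, let $K_t$ be as in \eqref{Kt}, and put $r_j=2^j\|x(0)\|$. Suppose that $\|x\|$ reaches the value $r_N$. For $j=0,\ldots,N$, let $t_j$ be the first time at which $\|x\|=r_j$.

On $[t_{j-1},t_j]$, the curve $x/r_j$ is a descent curve with the sets $K_t^j=(r_j^{-1}K_t)\cap\B$, and its endpoints are at least $\frac12$ apart. By Lemma~\ref{lem:vol},
\[
\Psi(K^j_{t_{j-1}})-\Psi(K^j_{t_j})\geq e^{-Cn^2},\qquad j=1,\ldots,N.
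\]
Since $K_{t_j}$ is convex and contains $0$, we have $K^{j+1}_{t_j}\subseteq K^j_{t_j}$. Adding the inequalities therefore gives $Ne^{-Cn^2}\leq4n$. Hence
\[
\log_2\big(\|x(t)\|/\|x(0)\|\big)\leq1+4ne^{Cn^2}
\]
for all $t$. Returning from $x$ to $z$ costs a factor of at most $M$.
\end{proof}

\begin{corollary}
\label{cor:stable}
Let $J=-J^T$ and $R\geq0$ with $J-R\neq0$. Then the following statements are equivalent.
\begin{itemize}
\item[\rm (a)] $R>0$.
\item[\rm (b)] For every proper, lower semicontinuous and convex $H$ that has a minimizer, all solutions of \eqref{dH} on $[0,\infty)$ are bounded.
\item[\rm (c)] For every such $H$, each solution on $[0,\infty)$ converges to a minimizer.
\end{itemize}
\end{corollary}
\begin{proof}
Statement (c) implies (b), and (b) implies (a) by Remark~\ref{rem:R}. Assume (a). Then $z$ is bounded by Proposition~\ref{prop:up}, and $e\in L^2(0,\infty)$ by \eqref{energy}. So there are times $t_k\to\infty$ with $\partial H(z(t_k))\ni e(t_k)\to0$ such that $z(t_k)$ converges to some $z_\infty$. As the graph of $\partial H$ is closed, $z_\infty$ is a minimizer. Applying Proposition~\ref{prop:up} on $[t_k,\infty)$ with $z_*=z_\infty$ shows that $z(t)\to z_\infty$.
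\end{proof}

\section{Conclusion}

For dH systems with convex Hamiltonians and constant $J-R\neq0$, the kernel condition of \cite{GH21} can be weakened to the existence of a minimizer exactly when $R>0$, see Corollary~\ref{cor:stable}. Stability is then uniform in the Hamiltonian. For linear dH DAEs it is also uniform in the dimension when $\tau$ is fixed. For convex Hamiltonians, Propositions~\ref{prop:low} and~\ref{prop:up} show that $\log\log\Omega_n(\tau)$ has the exact order $n^2$ for every fixed $\tau>0$, and smoothness or uniqueness of the minimizer does not reduce this order. We have not determined how the constants in \eqref{main} depend on $\tau$.

\end{document}
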